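# WHEN ACTIVATION PATCHING ADMITS FEW FAITHFUL CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded-order patching can leave exponentially many minimum circuits, all of which fail at the next order. We bound both the multiplicity and the failure by single-coordinate effects, without assuming additivity or an architecture. Suppose that, at every mask and admitted patch, the absolute effects of toggling one component sum to at most $s$. Fix a margin $\gamma\le s$ and put $\sigma=s/\gamma$. Then at most $(O(\sigma\log 2k))^k$ circuits of size $k$ are faithful while every proper subset misses the tolerance by at least $\gamma$. This bound is independent of the number $n$ of components. For $k\ge40$ and $2k\le\sigma\le2^{\sqrt k}$, ReLU models attain it up to the constant in the base. Under the same hypothesis and on $M$ patches, a randomized algorithm uses $(2k\sigma)^{O(k)}(n+M)$ evaluations to find a circuit of size at most $k$ within $\gamma$ of the tolerance, whenever a faithful one of that size exists. Next, suppose that the $t$-th largest single-site effect is everywhere at most $a_t$. Bounded-order evidence certifies approximate faithfulness at all orders, for all such models and every accuracy, if and only if $\sum_t a_t<\infty$. The same condition characterizes when all binary responses with these effect bounds are uniformly approximated by boundedly many coordinates.

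## 1 INTRODUCTION

A circuit is a set of model components that reproduces a behavior when the other components are ablated. Circuits are commonly found by measuring the effect of one component at a time and keeping those with large effects. They are then validated on a limited family of interventions (Wang et al., 2023; Conmy et al., 2023). This practice presumes that few small circuits pass the validation, and that a circuit which passes it also survives interventions that were not tried.

Anonymous (2027) shows that both presumptions can fail. An additive ReLU model with $n$ components can have $\binom{n-1}{k}$ minimum circuits of size $k$ that are faithful on every patch of at most $r$ sites, each with error at least one on a patch of $r+1$ sites. That paper concludes that identification needs more structure or larger interventions, and it leaves query complexity open outside its construction.

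We ask which structure suffices in an arbitrary model, and how many circuits remain once it is imposed.

Our first result counts the remaining circuits. Let $s$ bound the *total attribution*, the sum of all absolute single-component effects, at every mask and admitted patch. Suppose that minimum faithful circuits have size $k$ and that smaller circuits miss the tolerance by at least $\gamma$. With $\sigma=s/\gamma$, the number of minimum circuits is at most

$$\bigl(c\,\sigma\log 2k\bigr)^k$$

for an absolute constant $c$. Components may interact to any order, and different patches may use different components. For $k\ge40$ and $2k\le\sigma\le2^{\sqrt k}$, we construct ReLU models with at least $(\sigma\log k/64)^k$ minimum circuits, so the logarithm is necessary. The additive count rests on intersecting and zero-sum families, whereas this count rests on robust sunflowers. Sunflower lemmas concern set containment, and a superset of a faithful circuit need not be faithful. We overcome this obstacle with a maximal inequality for nonmonotone set functions.

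Bounded total attribution also makes discovery tractable. For fixed $k$ and $\sigma$, and with tolerance slack $\gamma$, a number of evaluations linear in $n$ suffices on a finite domain. Exponential dependence on $k$ is unavoidable when $\sigma\ge2k+4$.

Our remaining results concern patch order. Suppose that the $t$-th largest single-site effect is at most $a_t$ at every patch and mask. The error of a circuit on all patches then exceeds its order-$2r$ error by at most $4\sum_{t>r}a_t$. Conversely, one ReLU unit on $m$ sites can hide an error of $\sum_{r<t\le m}a_t$ from order $r$. Among power laws, the threshold is therefore Zipf's law $a_t=1/t$. For binary responses with $a_t=t^{-\alpha}$ and $\alpha>1$, thresholding average effects selects $2^{O_\alpha(\varepsilon^{-1/(\alpha-1)})}$ coordinates that determine the response within $\varepsilon$ everywhere. This size is optimal up to the constant in the exponent.

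## 2 Related work

Circuit multiplicity has been observed in small networks (Méloux et al., 2025) and in language models (Chen et al., 2026). Adolfi et al. (2025) prove parameterized hardness for circuit queries, and Hadad et al. (2026) certify circuits with neural network verifiers. Vaidyanathan et al. (2026) and Kadu et al. (2026) study interactions that single-site patching confounds or misses. The closest work is Anonymous (2027), whose notions of patch order and faithfulness we use. Its sharp count assumes additivity and grows with $n$.

Our hypotheses are real-valued versions of bounded sensitivity. For Boolean functions of sensitivity $s$, Kenyon & Kutin (2004) bound the number of *disjoint* sensitive blocks of a given size. Gopalan et al. (2016) show that a Hamming ball of radius $2s$ determines the function. Simon (1983) bounds the number of relevant variables by $O(s4^s)$, and Huang (2019) bounds the degree by $s^2$. These results count nonzero effects, so they give no dimension-free bound when every component has some effect. Theorems 9 and 11 extend the ball and variable bounds to decaying effects and locate the exact decay threshold. The proof of Theorem 11 follows Simon's use of average influence. The junta theorem of Friedgut (1998) controls average error, whereas faithfulness here requires uniform error.

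Robust sunflowers are due to Rossman (2014), who also uses the device of replacing a sunflower by its kernel. We use the spread lemma of Alweiss et al. (2021), as refined by Rao (2020) and stated by Bell et al. (2021). Our construction uses a code inside a product set, an idea taken from the robust-sunflower lower bound of Alweiss et al. The new steps are the maximal inequality and the realization of such codes as circuit families with small total attribution.

## 3 Masked responses and single-coordinate effects

We first fix the model and then state the two hypotheses. Logarithms are natural.

A model has $m$ patching sites and $n$ maskable components. Its response is an arbitrary bounded real function $Y(z,C)$ of a patch $z\in[0,1]^m$ and a circuit $C\subseteq[n]$. For a nonempty set $Q$ of admitted patches, the error of $C$ is

$$e_Q(C)=\sup_{z\in Q}|Y(z,C)-Y(z,[n])|.$$

We write $e_r$ when $Q=\mathcal Z_r=\{z\mid\|z\|_0\le r\}$, and we call $C$ $(r,\varepsilon)$-faithful if $e_r(C)\le\varepsilon$. The upper bounds in Sections 4 and 5 use no structure on $Q$, so $Q$ may also index prompts and output coordinates.

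**Definition 1.** *Let $\varepsilon\ge0$ and $\gamma>0$. A circuit $C$ is $(\varepsilon,\gamma)$-essential on $Q$ if $e_Q(C)\le\varepsilon$ and $e_Q(K)\ge\varepsilon+\gamma$ for every $K\subsetneq C$.*

Minimum faithful circuits are essential whenever all smaller circuits miss the tolerance by at least $\gamma$.

**Definition 2.** *The model has total attribution at most $s$ on $Q$ if, for all $z\in Q$ and $C\subseteq[n]$,*

$$\sum_{j=1}^n|Y(z,C\triangle\{j\})-Y(z,C)|\le s.$$

For a real function $F$ on $\{0,1\}^N$ or $[0,1]^N$, the *effect* $\delta_iF(x)$ is the supremum of $|F(y)-F(x)|$ over points $y$ that differ from $x$ only in coordinate $i$.

**Definition 3.** *Let $a_1\ge a_2\ge\dots\ge0$. The function $F$ has profile $a$ if, at every point and for every $t$, fewer than $t$ coordinates have effect greater than $a_t$. We write $A_r=\sum_{t>r}a_t$.*

## 4 Circuit multiplicity

We first control a response on all subsets of a random set. We then give the construction and the matching upper bound. A $p$-random subset contains each element independently with probability $p$.

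**Proposition 4.** *Let $V$ be finite, and let $F:2^V\to\mathbb R$ satisfy $\sum_{j\notin U}|F(U\cup\{j\})-F(U)|\le s$ for every $U\subseteq V$. If $R$ is a $p$-random subset of $V$ with $0<p<1$, then*

$$\mathbb E\max_{S\subseteq R}|F(S)-F(\varnothing)|\le\frac{2ps}{1-p}.$$

*Proof sketch.* Let $S$ be the maximizing subset. Deleting elements of $R\setminus S$ preserves the maximizer, so conditioning on $S$ can only lower the odds of each remaining element. Adding a random set with such low odds changes $F$ by at most $ps/(1-p)$ in expectation. Thus $F(R)$ is close to both $F(S)$ and $F(\varnothing)$. □

**Theorem 5.** *Let $k\ge40$, $2k\le\sigma\le2^{\sqrt k}$, and $1\le r\le m$. There is a feedforward ReLU model with total attribution at most $\sigma$ on $[0,1]^m$ such that:*

*(i) every circuit $K$ with $|K|<k$ has $e_r(K)=1$; and*

*(ii) at least $(\sigma\log k/64)^k$ circuits $C$ of size $k$ have $e_r(C)=0$.*

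*Proof sketch.* The faithful circuits select one component from each of $k$ blocks of size about $\sigma\log k$, and they form a code of distance at least $\sqrt k$. A partial circuit with several completions therefore misses at least $\sqrt k$ blocks. We detect it using the harmonic number of the count of missed blocks, which reduces total attribution by a factor of order $\log k$. □

The next theorem shows that no model does better, apart from the constant in the base.

**Theorem 6.** *There is an absolute constant $c$ with the following property. Let any model have total attribution at most $s$ on $Q$, and put $\sigma=s/\gamma$. For every $k\ge1$, the number of $(\varepsilon,\gamma)$-essential circuits of size $k$ is at most $(c\,\sigma\log2k)^k$.*

*Proof sketch.* A larger family has a kernel $K$ such that a sparse random set probably completes $K$ to a member. Choose one patch at which $K$ is unfaithful. Every completion must change the response at that patch substantially, which contradicts Proposition 4. □

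Neither hypothesis can be dropped. The extremal model of Anonymous (2027) has $\gamma=1$ and $\binom{n-1}{k}$ minimum circuits, but its total attribution on $\mathcal Z_r$ is $2n-k-2$. The model $Y(z,C)=|C|/n$ has $s=1$ and $\binom nk$ minimum circuits at tolerance $1-k/n$, but its margin is $1/n$. Without a margin, a covering statement still holds.

**Corollary 7.** *Assume total attribution at most $s$ on $Q$. Let $k\ge1$, $\eta>0$, and $\sigma'=\max\{1,ks/\eta\}$. There is a list of at most $(k+1)(c\,\sigma'\log2k)^k$ circuits, each of error at most $\varepsilon+\eta$, such that every circuit of size at most $k$ and error at most $\varepsilon$ contains a member of the list.*

## 5 Finite-domain circuit discovery

We now let $|Q|=M$ be finite. An algorithm is given $k,s,\varepsilon,\gamma$ and may evaluate $Y(z,C)$ exactly for $z\in Q$ and $C\subseteq[n]$.

**Theorem 8.** *Consider models with total attribution at most $s$ on $Q$. Let $k\ge1$, $\sigma=s/\gamma\ge1$, and $\Lambda=(144k^3\sigma^2)^k$.*

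*(i) A randomized procedure using $O(k(n+M))$ evaluations either fails or returns a circuit of size at most $k$ and error less than $\varepsilon+\gamma$. For every $C$ with $|C|\le k$ and $e_Q(C)\le\varepsilon$, it returns a subset of $C$ with probability at least $1/\Lambda$.*

*(ii) For $0<\delta<1$, the outputs of $\lceil\Lambda\log(\Lambda/\delta)\rceil$ independent runs include all $(\varepsilon,\gamma)$-essential circuits of size at most $k$ with probability at least $1-\delta$.*

*(iii) Let $\sigma\ge2k+4$, $n\ge k\sigma$, $M=1$, $\varepsilon=0$, and $\gamma=1$. Suppose that a circuit of size $k$ and error zero is promised. Finding a circuit of size at most $k$ and error less than one with probability at least $1/2$ requires at least $\frac12(\sigma/4)^k-1$ evaluations in the worst case.*

*Proof sketch.* At a patch where the current circuit fails, some missing subset $T$ of $C$ contains only components with large effects once $T$ is present. A sparse random mask containing $T$ exposes these effects, and total attribution limits the number of competitors. The lower bound hides a conjunction that is visible only on sparse masks. □

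For $\sigma\ge2k+4$, the upper bound is $\sigma^{O(k)}(n+M)$, so its exponent has the right order.

## 6 Bounded-order identifiability

The rate at which sorted effects decay determines whether faithfulness extends beyond the tested order.

**Theorem 9.** *Let $a$ be any profile.*

*(i) If $Y(\cdot,C)$ has profile $a$ for every $C$, then $e_m(C)\le e_{2r}(C)+4A_r$ for every $C$ and $0\le 2r\le m$.*

*(ii) For $0\le r<m$, some model with one ReLU component satisfies the hypothesis of (i) and has $e_r(\varnothing)=0$ and $e_m(\varnothing)=\sum_{t=r+1}^m a_t$.*

*Proof sketch.* Among $t$ patched sites, one has effect at most $a_t$. We unpatch that site and repeat, applying the argument to the difference between the circuit and the full model. The converse uses the $a_t$ as the weights of one neuron. □

**Corollary 10.** *The series $\sum_t a_t$ converges iff, for every $\eta>0$, there is an order $r$ such that $e_m(C)\le e_r(C)+\eta$ for all $m\ge r$, all models as in Theorem 9(i), and all $C$. For $a_t=t^{-\alpha}$ with $\alpha>1$, the least such order is $\Theta_\alpha(\eta^{-1/(\alpha-1)})$ as $\eta\to0$. For $a_t=1/t$, the guarantee on $m$ sites requires $r\ge e^{-\eta}(m+1)-1$.*

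In the setting of Theorem 9(i), suppose that the minimum $(m,\varepsilon)$-faithful size is $k$ and that no circuit of size at most $k$ has $e_m(C)\in(\varepsilon,\varepsilon+4A_r]$. The minimum circuits at orders $2r$ and $m$ then coincide.

## 7 Circuits stable under all ablations

The same threshold governs a stronger kind of circuit. An *$\varepsilon$-core* of $F:\{0,1\}^N\to\mathbb R$ is a set $J$ such that $|F(x)-F(y)|\le\varepsilon$ whenever $x$ and $y$ agree on $J$. We may take $F=Y(z,\cdot)$ at one patch, or take $F=Y$ on binary patches and masks jointly. In either case, the components in $J$ form a circuit that tracks the full model under every further ablation.

**Theorem 11.** *Let $F:\{0,1\}^N\to\mathbb R$ have profile $a$, and let $r\ge1$ and $\eta>0$ satisfy $A_r\le\eta$. Let $I_j$ be the mean of $\delta_jF$ under the uniform distribution.*

*(i) The set $J=\{j\mid I_j>\eta/(r4^r)\}$ is a $6\eta$-core, and $|J|\le r4^rA_0/\eta$.*

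*(ii) For $a_t=t^{-\alpha}$ with $\alpha>1$, the worst-case size of a smallest $\varepsilon$-core is $2^{\Theta_\alpha(\varepsilon^{-1/(\alpha-1)})}$ as $\varepsilon\to0$.*

*If instead $\sum_t a_t=\infty$, the worst-case core size is unbounded in $N$ for every $\varepsilon$.*

*Proof sketch.* Every value of $F$ is attained within $A_r$ on at least a $2^{-r}$ fraction of the cube. Applied to differences, this shows that a small block with a large effect somewhere has a detectable effect on average. □

At a single base point, a polynomial bound holds if some interval separates large effects from small ones.

**Theorem 12.** *Let $F:\{0,1\}^N\to\mathbb R$ have profile $a$. Let $\theta\ge0$, $w>0$, and $t\ge1$ satisfy $a_{t+1}<w$, and assume that no effect $\delta_jF(y)$ lies in $(\theta,\theta+2w)$. For every $x$, there is a set $I$ with $|I|\le33t^6$ such that*

$$|F(y)-F(x)|\le\sum_{u\ge1}\min\{\theta,a_u\}$$

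*whenever $y$ agrees with $x$ on $I$.*

*Proof sketch.* We apply Huang's theorem to the Boolean functions that record whether each effect is large. Fixing polynomially many coordinates then prevents any new large effect from appearing. □

## 8 Discussion and Conclusion

Bounded total attribution limits the number of essential circuits of each size and makes them discoverable. A summable profile makes bounded-order evidence sufficient at all orders. Conversely, a very large family of essential circuits, or a failure hidden from high-order evidence, forces some configuration at which single-coordinate effects are large in total or slow to decay.

The hypotheses are uniform over masks and patches. One attribution sweep cannot verify them, and we make no claim about their constants in trained models. The results give few circuits rather than a unique one, since genuine backups remain possible. We did not determine whether Theorem 12 holds with polynomial size for power-law profiles with $\alpha>1$ and no gap. For that case we prove only the exponential bound of Theorem 11. The optimal count outside the range of Theorem 5 also remains open.

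## REPRODUCIBILITY STATEMENT

The appendix proves every result. It imports the spread lemma, Huang's theorem, and the Markov brothers' inequality, each stated where it is used.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked.

## APPENDIX: PROOFS

We abbreviate $U\cup\{j\}$ to $U+j$ and $U\setminus\{j\}$ to $U-j$.

## A Proofs for Section 4

### A.1 Proof of Proposition 4

**Lemma 13.** *Let $F$ be as in Proposition 4. Let $\pi:2^V\to[0,\infty)$ and $\lambda>0$ satisfy $\pi(W+j)\le\lambda\pi(W)$ whenever $j\notin W$. Then*

$$\sum_T\pi(T)|F(T)-F(\varnothing)|\le\lambda s\sum_T\pi(T).$$

*Proof.* For $U\subseteq W$, define the Shapley weight

$$\omega(U,W)=\frac{|U|!\,(|W|-|U|)!}{(|W|+1)!}.$$

The subsets of each size have total weight $1/(|W|+1)$, so $\sum_{U\subseteq W}\omega(U,W)=1$.

Insert the elements of $T$ in uniformly random order. The predecessors of $j$ form the set $U$ with probability $\omega(U,T-j)$. Telescoping gives

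$$|F(T)-F(\varnothing)|\le\sum_{j\in T}\sum_{U\subseteq T-j}\omega(U,T-j)\,|F(U+j)-F(U)|.$$

Multiply by $\pi(T)$, sum over $T$, and substitute $W=T-j$. The result is at most

$$\lambda\sum_W\pi(W)\sum_{U\subseteq W}\omega(U,W)\sum_{j\notin W}|F(U+j)-F(U)|\le\lambda s\sum_W\pi(W).\qquad\square$$

*Proof of Proposition 4.* Put $\lambda=p/(1-p)$. Applying Lemma 13 to the law of $R$ gives

$$\mathbb E|F(R)-F(\varnothing)|\le\lambda s.\tag{1}$$

Fix an ordering of all subsets of $V$ by nonincreasing $|F(S)-F(\varnothing)|$. Let $S(R)$ be the first set in this ordering that is contained in $R$. For fixed $S$ and $T\subseteq V\setminus S$, define

$$\pi_S(T)=\Pr[R=S\cup T\text{ and }S(R)=S].$$

If $S$ is the first subset of $(S\cup T)+j$, then it is also the first subset of $S\cup T$. Hence $\pi_S(T+j)\le\lambda\pi_S(T)$. Apply Lemma 13 to $T\mapsto F(S\cup T)$ and $\pi_S$, and sum over $S$. This gives

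$$\mathbb E|F(R)-F(S(R))|\le\lambda s.\tag{2}$$

The set $S(R)$ attains the maximum in the proposition, so (1), (2), and the triangle inequality prove the claim. □

### A.2 Proof of Theorem 5

*Proof.* Put $\kappa=\lfloor\sigma(\log k)/4\rfloor$ and $d=\lceil\sqrt k\rceil$. Take $n=k\kappa$ components in $k$ blocks of size $\kappa$. Identify a word in $[\kappa]^k$ with the circuit that selects the indicated component from each block.

*The family.* Since $\kappa\le\sigma^2$ and $\sigma\le2^{\sqrt k}$, a Hamming ball of radius $d-1$ contains at most $2^k\kappa^{d-1}\le2^k\sigma^{2\sqrt k}\le8^k$ words. Greedy selection gives a code $\mathcal A$ of minimum distance at least $d$ with

$$|\mathcal A|\ge(\kappa/8)^k\ge(\sigma\log k/64)^k.$$

*Witness functions.* For each $K\subseteq[n]$ with $|K|<k$, put $F_K(C)=\mathbf 1[K\subseteq C]\,g_K(C)$, where $g_K$ takes values in $[0,1]$ and is defined in two cases.

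Suppose first that at most one member of $\mathcal A$ contains $K$. Choose $j\notin K$, taking $j$ in that member if it exists, and let $g_K(C)=\mathbf 1[j\notin C]$. At every $C$, the effects on $F_K$ sum to at most $|K|+1\le k$.

Suppose instead that two members contain $K$. They agree on the blocks that $K$ meets, so $K$ misses $u=k-|K|\ge d$ blocks. Let $v(C)$ count how many of these $u$ blocks are disjoint from $C$, and set

$$g_K(C)=H_{v(C)}/H_u,\qquad H_v=\sum_{i=1}^v\frac1i,\quad H_0=0.$$

When $v=v(C)\ge1$, there are $\kappa v$ additions that fill an empty block, and each changes $g_K$ by $1/(vH_u)$. At most $u$ deletions empty one of the $u$ blocks, and each has effect at most one. Each element of $K$ has effect at most one, and all other toggles have no effect. Since $H_u\ge\frac12\log k$, the effects on $F_K$ sum to at most

$$k+\kappa/H_u\le k+\sigma/2\le\sigma.$$

In both cases $F_K(K)=1$, while $F_K$ vanishes on $\mathcal A$ and at $[n]$.

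*The model.* Choose piecewise-linear tent functions $\phi_K:[0,1]\to[0,1]$ of height one with disjoint supports, and define

$$Y(z,C)=\sum_{|K|<k}\mathrm{ReLU}\bigl(F_K(C)+\phi_K(z_1)-1\bigr).$$

At each $z$, all summands but at most one vanish for every $C$. Thus $0\le Y\le1$, and the total attribution is at most $\sigma$ because ReLU is $1$-Lipschitz. The response vanishes on $\mathcal A$ and at $[n]$, which proves (ii). The order-one patch at the peak of $\phi_K$ gives $Y(z,K)=1$, which proves (i).

*ReLU realization.* Let the components be $n$ units of constant value one, so their masked outputs form the indicator $x$ of $C$. On binary inputs, $\prod_{j\in T}x_j=\mathrm{ReLU}(\sum_{j\in T}x_j-|T|+1)$. Every $F_K$ and $\phi_K$ is therefore a linear combination of units in one ReLU layer, and a second layer computes $Y$. We place no bound on the width of these layers. □

### A.3 Proof of Theorem 6

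We use the spread lemma in the following form (Bell et al., 2021, Theorem 3; the case $\ell=1$ is immediate). There is an absolute constant $B\ge2$ such that the following holds for $\ell\ge1$, $0<p\le1/2$, and $\kappa\ge Bp^{-1}\log2\ell$. Let $\mathcal G$ be a family of at least $\kappa^\ell$ sets of size $\ell$, and suppose that every nonempty set $T$ lies in at most $\kappa^{\ell-|T|}$ members. Then a $p$-random set contains a member of $\mathcal G$ with probability greater than $1/2$.

*Proof.* Let $\mathcal A$ be the family of essential circuits of size $k$, and assume that it is nonempty. Deleting one component from a member raises its error by at least $\gamma$ and at most $s$, so $\sigma\ge1$. Put

$$p=\frac1{8\sigma+1},\qquad\kappa=Bp^{-1}\log2k\le9B\sigma\log2k.$$

Suppose for contradiction that $|\mathcal A|\ge\kappa^k$.

Among sets $K$ of size less than $k$ that lie in at least $\kappa^{k-|K|}$ members of $\mathcal A$, choose an inclusion-maximal one. Such sets exist because $\varnothing$ qualifies. Let $\ell=k-|K|$ and

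$$\mathcal G=\{C\setminus K\mid K\subseteq C\in\mathcal A\}.$$

Then $|\mathcal G|\ge\kappa^\ell$. By maximality, a nonempty $T$ with $|T|<\ell$ lies in fewer than $\kappa^{\ell-|T|}$ members of $\mathcal G$. A set of size $\ell$ lies in at most one. The spread lemma shows that a $p$-random $R\subseteq[n]\setminus K$ contains a member of $\mathcal G$ with probability greater than $1/2$.

The set $K$ is a proper subset of an essential circuit. Hence some $z\in Q$ satisfies $|Y(z,K)-Y(z,[n])|\ge\varepsilon+\gamma/2$. Put $F(T)=Y(z,K\cup T)$. For each $T\in\mathcal G$, the circuit $K\cup T$ has error at most $\varepsilon$, so $|F(T)-F(\varnothing)|\ge\gamma/2$. Proposition 4 now gives

$$\frac\gamma4<\mathbb E\max_{T\subseteq R}|F(T)-F(\varnothing)|\le\frac{2s}{8\sigma}=\frac\gamma4,$$

a contradiction. The theorem holds with $c=9B$. □

### A.4 Proof of Corollary 7

*Proof.* Put $\gamma=\eta/k$ and $\varepsilon_j=\varepsilon+(k-j)\gamma$. Call $K$ *admissible* if $|K|\le k$ and $e_Q(K)\le\varepsilon_{|K|}$. Let the list consist of the inclusion-minimal admissible circuits. Each has error at most $\varepsilon+\eta$. Every circuit of size at most $k$ and error at most $\varepsilon$ is admissible, so it contains a member of the list.

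If a member has size $j\ge1$, each of its proper subsets has error greater than $\varepsilon_j+\gamma$. The member is therefore $(\varepsilon_j,\gamma)$-essential. Sum the bound of Theorem 6 over $1\le j\le k$, and add one for the empty circuit. □

## B Proofs for Section 5

### B.1 Proof of Theorem 8

*Proof. Part (i).* Put $p=1/(8k^2\sigma+1)$ and $q=1/(4k\sigma)$. Start with $K=\varnothing$ and repeat the following steps.

1. Compute $e_Q(K)$. If it is less than $\varepsilon+\gamma$, return $K$. Otherwise choose $z\in Q$ attaining it, and put $F(T)=Y(z,K\cup T)-Y(z,K)$.
2. Draw a $p$-random $R\subseteq[n]\setminus K$, and compute $L=\{j\in R\mid|F(R)-F(R-j)|\ge\gamma/(2k)\}$.
3. Add a $q$-random subset of $L$ to $K$. Fail if nothing was added or if $|K|>k$.

There are at most $k+1$ rounds, each using $O(n+M)$ evaluations. The attribution bound gives $|L|\le2k\sigma$.

Fix $C$ as in the statement. Consider a round with $K\subseteq C$ that does not return in step 1. Then $|F(C\setminus K)|\ge\gamma$, so there is an inclusion-minimal nonempty $T\subseteq C\setminus K$ with $|F(T)|\ge\gamma|T|/k$. Minimality and $F(\varnothing)=0$ imply

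$$|F(T)-F(T-j)|\ge\gamma/k\qquad(j\in T).\tag{3}$$

Condition on $T\subseteq R$, which has probability $p^{|T|}$. The set $W=R\setminus T$ remains $p$-random. Applying (1) to each of the functions $W\mapsto F(U\cup W)$ gives

$$\mathbb E\sum_{U\in\{T\}\cup\{T-j\,\mid\, j\in T\}}|F(U\cup W)-F(U)|\le2k\cdot\frac{s}{8k^2\sigma}=\frac\gamma{4k}.$$

With probability at least $1/2$, this sum is at most $\gamma/(2k)$. In that event, (3) implies $T\subseteq L$. Step 3 then selects exactly $T$ with probability at least $q^{|T|}(1-q|L|)\ge q^{|T|}/2$.

The round therefore adds exactly $T$ with probability at least $\beta^{|T|}$, where $\beta=pq/4\ge1/(144k^3\sigma^2)$. By induction on $|C\setminus K|$, the procedure started at $K$ returns a subset of $C$ with probability at least $\beta^{|C\setminus K|}$. At $K=\varnothing$, this is at least $1/\Lambda$.

*Part (ii).* No proper subset of an essential circuit can be returned. Each essential circuit of size at most $k$ is thus returned with probability at least $1/\Lambda$, and there are at most $\Lambda$ of them. Each is missed by all runs with probability at most $\delta/\Lambda$. A union bound proves the claim.

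*Part (iii).* Put $b=\sigma/2$. For a set $S$ of size $k$, define the response at the single patch by

$$Y_S(C)=\mathbf 1[S\subseteq C]\,\mathrm{ReLU}\!\left(1-\frac{b|C\setminus S|}{n}\right)+\mathrm{ReLU}\!\left(\frac{2|C|}{n}-1\right).$$

Its total attribution is at most $k+b+2\le\sigma$. We have $Y_S(S)=Y_S([n])=1$, and every other circuit of size at most $k$ has response zero. The algorithm must therefore return $S$.

The first term is nonzero only if $S\subseteq C$ and $|C|<k+n/b\le4n/\sigma$. For fixed $C$ and uniformly random $S$, this has probability at most $(4/\sigma)^k$.

Fix the random bits of an algorithm that makes at most $h$ evaluations, and run it on the second term alone. This determines at most $h$ queries and one output. It can succeed on $Y_S$ only if one of those queries activates the first term or that output equals $S$. Its average success probability is at most $(h+1)(4/\sigma)^k$, which proves the bound. □

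## C Proofs for Sections 6 and 7

### C.1 Consequences of a profile

**Lemma 14.** *Let $F$ and $G$ have profile $a$, and let $r\ge0$.*

*(i) From every $x$, setting coordinates to zero yields a point $y$ with $\|y\|_0\le r$ and $|F(y)-F(x)|\le A_r$.*

*(ii) On $\{0,1\}^N$, for every $x$, at least a $2^{-r}$ fraction of all points $y$ satisfy $|F(y)-F(x)|\le A_r$.*

*(iii) The function $F-G$ has a profile $b$ with $\sum_{t>2r}b_t=4A_r$.*

*Proof.* For (i), suppose that the current point has $t>r$ nonzero coordinates. One of them has effect at most $a_t$. Set it to zero and repeat. The total change is at most $A_r$.

For (ii), the point $x$ itself suffices if $N\le r$. Otherwise start at $x$ with all coordinates unprocessed. While $t>r$ coordinates remain, choose the first unprocessed coordinate whose effect at the current point is at most $a_t$. Either flip it or leave it, and mark it processed. Every sequence of choices changes $F$ by at most $A_r$. Two different sequences first disagree at a common coordinate that is never revisited. The $2^{N-r}$ sequences therefore end at distinct points.

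For (iii), at most $2(u-1)$ coordinates have effect greater than $a_u$ on $F$ or on $G$. Thus $b_{2u-1}=b_{2u}=2a_u$ defines a profile for $F-G$. □

### C.2 Proofs of Theorem 9 and Corollary 10

*Proof.* Part (i) of the theorem follows by applying Lemma 14(iii) to $Y(\cdot,C)-Y(\cdot,[n])$ and then Lemma 14(i) with $2r$ in place of $r$.

For (ii), let $n=1$, $Y(z,\varnothing)=0$, and

$$Y(z,\{1\})=\mathrm{ReLU}\Bigl(\sum_{i=1}^m a_iz_i-\sum_{i=1}^r a_i\Bigr).$$

Site $i$ has effect at most $a_i$. Since $a$ is nonincreasing, the response vanishes on $\mathcal Z_r$. Its maximum, attained at $z=\mathbf 1$, is $\sum_{t=r+1}^m a_t$.

For the corollary, convergence gives $A_r\to0$, so (i) supplies the required order. Under divergence, (ii) defeats every fixed $r$ as $m\to\infty$. The rates follow from $\sum_{t>r}t^{-\alpha}=\Theta_\alpha(r^{1-\alpha})$ for $\alpha>1$ and from $\sum_{t=r+1}^m1/t\ge\log\frac{m+1}{r+1}$. □

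### C.3 Proof of Theorem 11

We write $x\oplus B$ for $x$ with the coordinates in $B$ flipped.

*Proof. Part (i).* The effects at each point sum to at most $A_0$. Hence $\sum_jI_j\le A_0$, which gives the bound on $|J|$.

Let $x$ and $y$ agree on $J$. Apply Lemma 14(i) with $x$ as the origin. It gives a set $B$, disjoint from $J$ and of size at most $r$, with $|F(y)-F(x\oplus B)|\le\eta$. Put $D(u)=F(u\oplus B)-F(u)$. Flipping the elements of $B$ one at a time shows that, for uniform $u$,

$$\mathbb E|D(u)|\le\sum_{j\in B}I_j\le\eta4^{-r}.\tag{4}$$

Both terms of $D$ have profile $a$. By parts (iii) and (ii) of Lemma 14, at least a $4^{-r}$ fraction of points satisfy $|D(u)-D(x)|\le4\eta$. If $|D(x)|>5\eta$, these points contradict (4). Therefore $|F(y)-F(x)|\le6\eta$.

*Part (ii).* The upper bound follows from (i) with $\eta=\varepsilon/6$ and $r=O_\alpha(\varepsilon^{-1/(\alpha-1)})$.

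For the lower bound, let $h\ge1$ be an integer. A Hamming ball of radius $2h$ in $\{0,1\}^{10h}$ has at most $2^{10hH_2(1/5)}\le2^{8h}$ points, where $H_2$ here denotes binary entropy. Greedy selection gives a code $\mathcal C$ with distance greater than $2h$ and at least $2^{2h}$ words. For $u\in\{0,1\}^{10h}$ and $y\in\{0,1\}^{\mathcal C}$, put

$$F(u,y)=(10h+1)^{-\alpha}\max_{v\in\mathcal C}\;y_v\,\mathrm{ReLU}\bigl(h-\mathrm{dist}(u,v)\bigr).$$

Each coordinate of $u$ has effect at most $(10h+1)^{-\alpha}$. At every point, at most one coordinate of $y$ has nonzero effect, and that effect is at most one. Thus $F$ has profile $t^{-\alpha}$.

At $u=v$, the coordinate $y_v$ has effect $h(10h+1)^{-\alpha}\ge11^{-\alpha}h^{1-\alpha}$. Choose the largest $h$ for which the last quantity exceeds $\varepsilon$. Then $h=\Theta_\alpha(\varepsilon^{-1/(\alpha-1)})$, and every $\varepsilon$-core contains all coordinates $y_v$.

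*Divergent profiles.* The function $F(x)=\sum_{i\le N}a_ix_i$ has profile $a$. Fixing any $h$ coordinates leaves a variation of at least $\sum_{h<t\le N}a_t$, which is unbounded in $N$. □

### C.4 Proof of Theorem 12

We use two standard results. A Boolean function with at most $d$ sensitive coordinates at every point has degree at most $d^2$ (Huang, 2019). A real polynomial $p$ of degree at most $d$ with values in $[0,t]$ on $[0,1]$ satisfies $|p'(0)|\le d^2t$ (the Markov brothers' inequality). The passage from degree to a certificate follows Nisan (1991) and Nisan & Szegedy (1994).

*Proof.* Let $E(y)=\{j\mid\delta_jF(y)\ge\theta+2w\}$ and $\chi_j(y)=\mathbf 1[j\in E(y)]$. At every point, at most $t$ effects are at least $w$. In particular, $|E(y)|\le t$.

The function $\chi_j$ does not depend on coordinate $j$. If flipping $i\ne j$ changes $\chi_j(y)$, the gap assumption gives

$$2w\le|\delta_jF(y)-\delta_jF(y\oplus\{i\})|\le\delta_iF(y)+\delta_iF(y\oplus\{j\}).$$

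At most $2t$ coordinates $i$ satisfy this inequality, so $\deg\chi_j\le4t^2$. The function

$$P(y)=\sum_{j\notin E(x)}\chi_j(y)$$

therefore has degree at most $4t^2$. It takes values in $\{0,\dots,t\}$ and vanishes at $x$.

Call $B$ a *block* if it is inclusion-minimal subject to $P(x\oplus B)\ge1$. For a block $B$, choose $j\notin E(x)$ with $\chi_j(x\oplus B)=1$. Every coordinate of $B$ is sensitive for $\chi_j$ at $x\oplus B$, so $|B|\le2t$.

Take a maximal family of disjoint blocks, and let $b$ be its size. Flip each of these blocks in $x$ independently with probability $u$, and let $p(u)$ be the expected value of $P$. Then $p$ has degree at most $4t^2$, takes values in $[0,t]$ on $[0,1]$, and satisfies $p'(0)\ge b$. Hence $b\le16t^5$.

Let $I$ be the union of $E(x)$ and these blocks, so $|I|\le t+32t^6\le33t^6$. If $y$ agrees with $x$ on $I$, then $P(y)=0$, since otherwise the coordinates where they differ would contain another disjoint block. Thus $E(y)\subseteq E(x)\subseteq I$ throughout this subcube, and every free coordinate has effect at most $\theta$. The restriction of $F$ has profile $(\min\{\theta,a_u\})_{u\ge1}$. Lemma 14(i), with origin $x$ and $r=0$, gives the stated bound. □
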